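# A Dimension-Free Spectral Gap for the Optimal Safety of Linear Systems with Convex Constraints and Full-Rank Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dominant eigenfunction of a killed diffusion is a stochastic control barrier function (SCBF), and it describes the safety probability in the limit of long horizons. How long one must wait depends on a spectral gap, which can be arbitrarily small in general. This paper bounds the gap for optimally controlled linear systems with constant full-rank noise, a compact convex input set, and a bounded convex safe set. If $D$ is the diameter of the safe set in the metric of the noise, the gap is at least $1/(3D^2)$, whatever the dimension, the system matrices, and the input bounds. Moreover, at every state and every horizon $t\ge D^2$, the logarithm of the optimal safety probability differs from that of its dominant mode by at most $5e^{-t/(3D^2)}$. The order $D^{-2}$ is best possible. These results extend the fundamental gap inequality for convex domains, with a smaller constant, to a class of non-self-adjoint and Bellman operators. They also give an explicit limit on how far any controller can outperform the eigenfunction certificate.

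## I. Introduction

### A. Motivation

An SCBF bounds from below the probability that a stochastic system remains in a safe set [3], [4]. The bound may be loose, and the values of the function need not rank states by their true risk.

Jang, Mballo, Tomlin, and Kim [1] proposed a canonical choice. For a fixed backup policy and full-rank noise, they showed that the dominant eigenfunction $\psi$ of the killed semigroup is an SCBF. They also showed that the safety probability is asymptotic to $c\,\psi(x)e^{-\gamma t}$.

Both this interpretation and the power iteration that computes $\psi$ rest on a spectral gap. In [1] the gap comes from compactness, without an estimate, and the authors leave finite horizons as an open direction. No useful estimate holds for all closed loops. Even a scalar integrator under a smooth policy can have an exponentially small gap (Section VI-B).

For Brownian motion in a convex domain, the diameter alone controls the gap [9], [10]. A control system differs from Brownian motion in two ways. Its drift need not be a gradient and may be unstable, so its generator is generally not self-adjoint. Its safest policy is also nonlinear, typically discontinuous, and unknown in advance. We show that a bound in terms of the diameter survives both changes.

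### B. Summary of Contributions

The question studied here is the following:

> After how much time does the dominant eigenfunction describe the safety probability, and can this time be known before anything is computed?

We answer it for the system $dX_t=(AX_t+Bu_t)dt+\Sigma\,dW_t$ with a compact convex input set, a bounded convex safe set $\Omega$, and a constant $\Sigma$ of full row rank. The matrices $A$ and $B$ are arbitrary. Let $Z^\star(t,x)$ be the largest achievable safety probability, and let $D$ be the diameter of $\Omega$ in the metric of the noise.

1. **Finite-horizon accuracy (Theorem 4).** There are a log-concave SCBF $\psi$ and constants $\gamma^\star,c>0$ such that
$$
\sup_{x\in\Omega}\left|\log\frac{Z^\star(t,x)}{c\,\psi(x)e^{-\gamma^\star t}}\right|\le 5e^{-t/(3D^2)},\qquad t\ge D^2. \tag{1}
$$
The left side is also at most $\pi^2D^2/(4t)$ for every $t>0$.
2. **Spectral gap (Theorem 5).** Under every optimal backup policy, all non-dominant modes decay at a rate of at least $\gamma^\star+1/(3D^2)$.
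3. **Tightness (Corollary 1).** If $3\gamma^\star D^2\le1$, then after a time of order $D^2\log(1/(\gamma^\star D^2))$, no controller beats the SCBF bound by more than a time shift of the same order.
4. **Computation (Corollary 2).** Power iteration with a continuously updated policy converges at the rate in (1) from every positive log-concave initial guess vanishing on the boundary.

The main step concerns the convex function $w=-\log\psi$ and the quantity
$$
\big[(y-x)\cdot(\nabla w(y)-\nabla w(x))\big]^{1/3}.
$$
Along two optimal trajectories conditioned to survive and driven by mirrored noise, its expectation decays at a rate of at least $1/(3D^2)$. The matrix $A$ cancels from the computation, and optimality gives the input term a favorable sign.

We do not claim that the constant $1/3$ is optimal. Nonlinear dynamics and rank-deficient noise are not covered.

### C. Related Work

*1) Barrier Functions and Eigenfunctions:* Spectral safety certificates were developed in [1] and, in discrete time, in [2]. Principal eigenvalues of Bellman operators go back to Lions [6]. Xue [5] proves that time-dependent barrier certificates are complete over finite horizons for uncontrolled elliptic systems. Our concern is the accuracy of a single stationary certificate under optimal control. Log-concavity is classical for killed Brownian motion [8], and it is known for discrete-time stochastic reachability with convex constraints [7]. The existence and log-concavity of $\psi$ are therefore to be expected. Our contribution is the quantitative theory.

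*2) The Fundamental Gap:* Singer, Wong, Yau, and Yau [9] bounded the Dirichlet gap of a Schrödinger operator with convex potential on a convex domain in terms of the diameter. Andrews and Clutterbuck [10] found the sharp bound, which is $3\pi^2/(2D^2)$ for the generator $\frac12\Delta$. A proof by coupling appears in [11]. Wolfson [12] adapted the method of [10] to a class of nonsymmetric operators, using an associated Sturm–Liouville problem. Without symmetry, the second eigenvalue can be complex [13]. To our knowledge, a bound depending only on $D$ is new for a general matrix $A$, even when there is no input.

*3) Couplings and Convex Control:* Exponential convergence is known for many killed processes [14] and for several classes of Bellman equations [15], [16], at rates that depend on the coefficients. We use the following established tools:

- the logarithmic transformation of Fleming [17];
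- Borell's averaging of optimal trajectories [18];
- the monotone pairing of states and costates from deterministic convex control [19];
- reflection coupling [20], combined with a concave function as in [21];
- Hilbert's projective metric [22].

The new steps are the exchange argument of Theorem 1, the cube-root estimate of Lemma 6, and the interpolation of Theorem 3.

### D. Notation

The space $C_0(\Omega)$ consists of the continuous functions vanishing on $\partial\Omega$, with the supremum norm $\|\cdot\|$. We write $\mathcal P$ for its members that are strictly positive in $\Omega$. The projective distance between positive functions is
$$
d(g,h):=\sup_\Omega\log\frac gh-\inf_\Omega\log\frac gh\in[0,\infty].
$$
It vanishes exactly when $g$ and $h$ are proportional. The spatial Hessian is $\nabla^2$. Policies are denoted by $\mu$, so that $\pi$ is always the number.

## II. Problem Formulation

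### A. Constrained Linear Stochastic Dynamics

Consider the system
$$
dX_t=(AX_t+Bu_t)\,dt+\Sigma\,dW_t,\qquad X_t\in\mathbb R^n,\quad u_t\in U. \tag{2}
$$
An input is any $U$-valued process that is progressively measurable in a filtration for which $W$ is a Brownian motion. The next two assumptions are in force in every lemma, theorem, and corollary.

**Assumption 1.** The set $\Omega\subset\mathbb R^n$ is nonempty, bounded, open, and convex. The set $U\subset\mathbb R^{n_u}$ is nonempty, compact, and convex.

**Assumption 2.** The constant matrix $\Sigma$ has full row rank.

Define
$$
D:=\sup_{x,y\in\Omega}\big|(\Sigma\Sigma^\top)^{-1/2}(x-y)\big|.
$$
The change of variables $x\mapsto(\Sigma\Sigma^\top)^{-1/2}x$ preserves linearity and convexity, and it turns the noise into a standard Brownian motion. In the proofs we therefore take $\Sigma=I$, so that $D$ is the Euclidean diameter. The generator is then
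$$
\mathcal A^u\beta=\tfrac12\Delta\beta+(Ax+Bu)\cdot\nabla\beta.
$$

Let $\tau_\Omega$ be the first exit time from $\Omega$. The optimal safety probability is
$$
Z^\star(t,x):=\sup_u\mathbb P[\tau_\Omega>t\mid X_0=x].
$$

A policy is a Borel map $\mu:\Omega\to U$. By Veretennikov's theorem [23], an SDE with bounded Borel drift and identity diffusion has a pathwise unique strong solution. The closed loop is thus well defined up to $\tau_\Omega$. Its killed semigroup and safety probability are
$$
T_t^\mu\beta(x):=\mathbb E^\mu_x\big[\beta(X_t)1_{\{\tau_\Omega>t\}}\big],\qquad Z^\mu(t,\cdot):=T_t^\mu1_\Omega.
$$

### B. Stochastic Control Barrier Functions

**Definition 1 (SCBF).** A function $h\in C^2(\Omega)\cap C(\overline\Omega)$ is an SCBF with decay rate $\gamma\ge0$ and backup policy $\mu$ if $\max h>0$, $h\le0$ on $\partial\Omega$, and $\mathcal A^{\mu(x)}h(x)+\gamma h(x)\ge0$ for all $x\in\Omega$.

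This is the definition of [1], except that we allow Borel policies in place of Lipschitz ones. The change is needed to include optimal policies, which often switch between extreme inputs. Itô's formula gives the usual bound
$$
Z^\mu(t,x)\ge\frac{h(x)}{\max h}\,e^{-\gamma t}. \tag{3}
$$

## III. The Convex Control Approach

We first express the negative logarithm of the optimal safety probability as the value of a convex control problem. Mixing two optimal trajectories of that problem then gives an estimate that depends only on $D$.

### A. Dynamic Programming for the Optimal Safety Probability

For bounded Borel $g\ge0$, define
$$
S_tg(x):=\sup_u\mathbb E_x\big[g(X_t)1_{\{\tau_\Omega>t\}}\big],
$$
so that $Z^\star(t,\cdot)=S_t1_\Omega$. The operator $S_t$ is monotone and positively homogeneous. Consequently,
$$
d(S_tg,S_th)\le d(g,h). \tag{4}
$$
The following facts are standard.

**Lemma 1.** *For $g\in\mathcal P$, the function $V(t,x)=S_tg(x)$ is the unique solution in $C([0,\infty)\times\overline\Omega)\cap C^{1,2}((0,\infty)\times\Omega)$ of*
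$$
\partial_tV=\max_{u\in U}\mathcal A^uV,\qquad V(0,\cdot)=g,\qquad V|_{\partial\Omega}=0. \tag{5}
$$
*Moreover, $S_t\mathcal P\subset\mathcal P$, and $S_{t+s}=S_tS_s$ on $\mathcal P$.*

*Proof.* Equation (5) is the heat equation plus a Lipschitz function of $(x,\nabla V)$ on bounded sets, with linear growth in $\nabla V$. A bounded convex domain satisfies the uniform exterior cone condition, so a viscosity solution continuous up to the boundary exists [24]. Its gradient is locally Hölder continuous [25], and Schauder theory makes it classical in the interior.

For any such solution, Itô's formula shows that $V(t,x)$ bounds the payoff of every input, with equality for a Borel maximizer in (5). Hence $V(t,\cdot)=S_tg$. Positivity follows from Girsanov's theorem, and the semigroup property follows from uniqueness. ∎

### B. The Logarithmic Transformation

Fix $g\in\mathcal P$ and put $w(t,x)=-\log S_tg(x)$. This function is bounded below and is continuous into $(-\infty,\infty]$ on $[0,\infty)\times\overline\Omega$. It equals $+\infty$ on $\partial\Omega$ and satisfies
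$$
\partial_tw=\tfrac12\Delta w+Ax\cdot\nabla w-H(\nabla w),\qquad H(p):=\tfrac12|p|^2-\min_{u\in U}Bu\cdot p. \tag{6}
$$
The function $H$ is convex.

A *steered process* on $[0,t]$ is an adapted solution of
$$
dX_s=(AX_s+Bu_s+v_s)\,ds+dW_s
$$
with $u_s\in U$ and $\mathbb E\int_0^t|v_s|^2ds<\infty$ that almost surely remains in $\Omega$ throughout $[0,t]$. Its cost is
$$
J=\mathbb E\left[\frac12\int_0^t|v_s|^2ds-\log g(X_t)\right].
$$

**Lemma 2.** *Every steered process starting at $x$ has $J\ge w(t,x)$. Let $\mu(s,x)$ be a Borel minimizer of $Bu\cdot\nabla w(s,x)$ over $U$. For any driving Brownian motion, the feedback*
$$
u_s=\mu(t-s,X_s),\qquad v_s=-\nabla w(t-s,X_s) \tag{7}
$$
*has a pathwise unique strong solution. This solution is a steered process with $J=w(t,x)$.*

*Proof.* For $u\in U$ and all $p,v$,
$$
H(p)+(Bu+v)\cdot p+\tfrac12|v|^2\ge0. \tag{8}
$$
For $\zeta>0$, the function $w^\zeta=-\log(S_tg+\zeta)$ is bounded and also solves (6). By (8),
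$$
w^\zeta(t-s,X_s)+\frac12\int_0^s|v|^2
$$
is a local submartingale on $[0,t)$, and it is dominated by an integrable variable. Thus $w^\zeta(t,x)\le J$. Letting $\zeta\to0$ proves the first claim.

The drift in (7) is locally bounded on $[0,t)\times\Omega$. By [23], it has a unique strong solution up to $\tau=\lim\tau_k$. Here $\tau_k$ is the minimum of $(1-1/k)t$ and the exit time from the $k$th set of a compact exhaustion of $\Omega$. Equality holds in (8), so
$$
\mathbb E\left[w(t-\tau_k,X_{\tau_k})+\frac12\int_0^{\tau_k}|v|^2\right]=w(t,x).
$$
Since $w$ is bounded below, the energy up to $\tau$ has finite expectation, and $X$ has a limit $X_\tau\in\overline\Omega$. Fatou's lemma shows that $w(t-\tau,X_\tau)$ is almost surely finite. Therefore $X_\tau\in\Omega$, $\tau=t$, and $J\le w(t,x)$. ∎

We call the solution of (7) an *optimal process* for $g$.

**Lemma 3.** *If $g\in\mathcal P$ is log-concave, then so is $S_tg$.*

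*Proof.* Following [18], drive optimal processes from $x$ and $y$ by the same Brownian motion. By Assumption 1, a fixed convex combination of them is a steered process. Its cost is at most the same combination of $w(t,x)$ and $w(t,y)$. Lemma 2 gives the claim. ∎

### C. Exchanging Two Optimal Trajectories

If the weight of the convex combination moves from zero to one, the two trajectories trade their endpoints. The cost of this trade does not involve $A$, $B$, or $U$.

**Theorem 1 (Exchange Inequality).** *For all $g_0,g_1\in\mathcal P$ and $t>0$,*
$$
d(S_tg_0,S_tg_1)\le\frac{\pi^2D^2}{4t}.
$$

*Proof.* Let $w_i(t,\cdot)=-\log S_tg_i$. Take an optimal process $(X,u,v)$ for $g_0$ from $x$ and an optimal process $(Y,u',v')$ for $g_1$ from $y$, driven by the same Brownian motion. Set
$$
z=Y-X,\qquad \vartheta=\frac{\pi s}{t},\qquad \ell=\frac{1-\cos\vartheta}{2}.
$$
By convexity of $\Omega$ and $U$, both $\hat X=X+\ell z$ and $\hat Y=Y-\ell z$ are steered processes. Their steering terms are
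$$
\hat v=v+\ell(v'-v)+\dot\ell z,\qquad \hat v'=v'-\ell(v'-v)-\dot\ell z.
$$
Thus $\hat v+\hat v'=v+v'$, while the Cauchy–Schwarz inequality gives
$$
|\hat v'-\hat v|^2=\left|\cos\vartheta\,(v'-v)-\sin\vartheta\,\frac{\pi z}{t}\right|^2\le|v'-v|^2+\frac{\pi^2D^2}{t^2}.
$$
By the parallelogram identity,
$$
\frac12\int_0^t\big(|\hat v|^2+|\hat v'|^2\big)\le\frac12\int_0^t\big(|v|^2+|v'|^2\big)+\frac{\pi^2D^2}{4t}.
$$

The process $\hat X$ runs from $x$ to $Y_t$, and $\hat Y$ runs from $y$ to $X_t$. Apply Lemma 2 to $\hat X$ with $g_1$ and to $\hat Y$ with $g_0$. This yields
$$
w_1(t,x)+w_0(t,y)\le w_0(t,x)+w_1(t,y)+\frac{\pi^2D^2}{4t}.
$$
Take the supremum over $x$ and $y$. ∎

**Theorem 2 (Optimal Eigenpair).** *There is a unique pair $(\gamma^\star,\psi)$ with $\psi\in\mathcal P$, $\|\psi\|=1$, and $S_t\psi=e^{-\gamma^\star t}\psi$ for all $t\ge0$. The rate $\gamma^\star$ is positive. The function $\psi$ is log-concave, belongs to $C^2(\Omega)$, and satisfies*
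$$
\max_{u\in U}\mathcal A^u\psi+\gamma^\star\psi=0. \tag{9}
$$

*Proof.* The distance $g$ to $\partial\Omega$ is concave and belongs to $\mathcal P$. Fix $x_0\in\Omega$ and let $h_t=S_tg/S_tg(x_0)$. By Theorem 1,
$$
\|\log(h_{t'}/h_t)\|\le\frac{\pi^2D^2}{4t},\qquad t'\ge t.
$$
Hence $h_t$ converges in $d$ to a function $\psi\in\mathcal P$, which we normalize. It is log-concave by Lemma 3.

By (4), $d(S_s\psi,\psi)\le d(\psi,h_t)+d(h_{t+s},\psi)\to0$. So $S_s\psi=r_s\psi$, where $0<r_s\le1$ and $r_{s+s'}=r_sr_{s'}$. This forces $r_s=e^{-\gamma^\star s}$. The drift of (2) is bounded on $\Omega$, so a sufficiently large $|W_1|$ forces an exit by time one under any input. Thus $\gamma^\star>0$. Regularity and (9) follow from Lemma 1, and uniqueness follows from Theorem 1. ∎

A policy attaining the maximum in (9) at every state is called an *optimal backup policy*. With any such policy, $\psi$ is an SCBF with decay rate $\gamma^\star$.

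## IV. The Dimension-Free Spectral Gap

For a linear positive operator, a bound such as Theorem 1 implies exponential convergence [22]. That implication is not available for the nonlinear operator $S_t$. This section obtains the exponential rate from the noise.

### A. The Pairing of States and Costates

Fix a horizon $t$, a log-concave $g\in\mathcal P\cap C^1(\Omega)$, and a minimizer $\mu$ as in Lemma 2. Define
$$
q(s,x,y):=(y-x)\cdot\big(\nabla w(s,y)-\nabla w(s,x)\big).
$$
By Lemma 3, $q\ge0$. It is continuous up to $s=0$, because pointwise convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of the gradients [27, Theorem 25.7].

The optimal drift can be discontinuous, so we first check that the couplings we need exist.

**Lemma 4.** *Let $R(s,x,y)$ be a continuous symmetric matrix function on $[0,t]\times\Omega^2$ with $-I\preceq R\preceq I$. For any $x,y\in\Omega$, there are optimal processes $X,Y$ from $x,y$ on a common filtered space whose Brownian motions satisfy*
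$$
d\langle W,W'\rangle_s=R(s,X_s,Y_s)\,ds.
$$

*Proof.* Divide $[0,t]$ into $k$ equal intervals, and freeze $R(s,X_s,Y_s)$ at the left endpoint of each. Let $\tilde W$ be a Brownian motion independent of $W$, and set $dW'=R\,dW+(I-R^2)^{1/2}d\tilde W$. Solve (7) strongly, one interval at a time.

By pathwise uniqueness, the laws of $(X,W)$ and $(Y,W')$ do not depend on $k$. The joint laws are therefore tight on $C([0,t];\Omega\times\mathbb R^n)^2$. Every limit has the same two marginals, so it solves both equations. Since $R$ is bounded and continuous, the martingale property of $(W,W')$ and its covariations pass to the limit. ∎

For such a pair, write
$$
z=Y_s-X_s,\qquad p=\nabla w(t-s,X_s),\qquad P=\nabla^2w(t-s,X_s),\qquad u=\mu(t-s,X_s).
$$
Let $p',P',u'$ be the corresponding quantities at $Y_s$, and put $q_s=z\cdot(p'-p)$.

**Lemma 5.** *On $[0,t)$,*
$$
dq_s=\Big[-\mathcal D_s+\operatorname{Tr}\big((P+P')(I-R)\big)\Big]ds+a'\cdot dW'-a\cdot dW, \tag{10}
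$$
*where $a=p'-p+Pz$, $a'=p'-p+P'z$, and $\mathcal D_s\ge q_s^2/D^2$.*

*Proof.* The term $Ax\cdot\nabla w-H(\nabla w)$ in (6) is locally Lipschitz in $x$. Each component of $\nabla w$ thus solves a heat equation with a locally bounded source. It therefore belongs to the parabolic Sobolev space $W^{1,2}_{r,\mathrm{loc}}$ for every finite $r>1$.

The vector $\xi=\nabla w-B\mu$ is a subgradient of $H$ at $\nabla w$. Wherever $x\mapsto H(\nabla w)$ is differentiable, the subgradient inequality forces its gradient to equal $\nabla^2w\,\xi$. Hence, almost everywhere,
$$
\partial_t\nabla w=\tfrac12\Delta\nabla w+\nabla^2w\,(Ax+B\mu-\nabla w)+A^\top\nabla w.
$$

Itô's formula holds for functions of this Sobolev class along a nondegenerate diffusion [26, Section 2.10]. Applying it to $X$ and to $Y$ separately gives
$$
dp=-A^\top p\,ds+P\,dW,\qquad dp'=-A^\top p'\,ds+P'\,dW'.
$$
In addition,
$$
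dz=\big[Az+B(u'-u)-(p'-p)\big]ds+dW'-dW.
$$
In the product rule for $z\cdot(p'-p)$, the two terms containing $A$ cancel. What remains is (10), with
$$
\mathcal D_s=|p'-p|^2-B(u'-u)\cdot(p'-p).
$$

Since $u$ and $u'$ are minimizers, $Bu\cdot p\le Bu'\cdot p$ and $Bu'\cdot p'\le Bu\cdot p'$. Thus $\mathcal D_s\ge|p'-p|^2\ge q_s^2/D^2$. ∎

With $R=I$, the pairing is a supermartingale, but (10) gives no exponential rate. Mirroring the noise adds a positive drift to $q_s$ and also makes it fluctuate. For the cube root of $q_s$, the fluctuation outweighs the added drift.

**Lemma 6 (Cube-Root Estimate).** *Let $\phi$ be a bounded Borel function with $|\phi(x)-\phi(y)|\le L\,q(0,x,y)^{1/3}$ on $\Omega^2$. Then the optimal processes $X,Y$ from any two initial states satisfy*
$$
\big|\mathbb E\phi(X_t)-\mathbb E\phi(Y_t)\big|\le L\big(e^{t/D^2}-1\big)^{-1/3}.
$$

*Proof.* Fix $\zeta>0$ and a continuous $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,\zeta]$ and equals one on $[2\zeta,\infty)$. Apply Lemma 4 with
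$$
R=I-2\chi\big(q(t-s,x,y)\big)\,ee^\top,\qquad e=\frac{y-x}{|y-x|},
$$
and with $R=I$ on the diagonal. This matrix is continuous because $q$ vanishes on the diagonal.

Write $q=q_s$, $\chi=\chi(q_s)$, and $m=z^\top(P+P')z$. The trace term in (10) equals $2\chi m/|z|^2$. The quadratic variation satisfies
$$
\frac{d\langle q\rangle}{ds}=|a-a'|^2+4\chi\,(a\cdot e)(a'\cdot e)\ge\chi\,(a\cdot e+a'\cdot e)^2=\chi\,\frac{(2q+m)^2}{|z|^2}.
$$
Where $q>0$, the drift of $q^{1/3}$ is therefore at most
$$
-\frac{q^{4/3}}{3D^2}-\frac{\chi\,q^{-5/3}}{9|z|^2}\Big[(2q+m)^2-6qm\Big].
$$
The bracket equals $3q^2+(q-m)^2$, and $|z|\le D$. Hence this drift is at most
$$
-\frac{q^{4/3}+\chi\,q^{1/3}}{3D^2}. \tag{11}
$$

It remains to handle small $q$ and to integrate (11). Let $F(q)=q^{1/3}$ for $q\ge\zeta$, and let $F$ be its second-order Taylor polynomial at $\zeta$ for $0\le q\le\zeta$. Then $F$ is positive, increasing, concave, and $C^2$, with $F(q)\ge q^{1/3}$. Set
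$$
\rho_s=F(q_s),\qquad \Theta(\rho)=\frac{\rho+\rho^4}{3D^2},\qquad \delta=\Theta\big((2\zeta)^{1/3}\big).
$$
For $q\le\zeta$ we have $R=I$, so the drift of $\rho_s$ is nonpositive by (10). Together with (11), this shows that the drift of $\rho_s$ is always at most $-\Theta(\rho_s)+\delta$.

Let $\bar\rho$ solve $\dot{\bar\rho}=-\Theta(\bar\rho)$ with $\bar\rho(0)=\rho_0$. By convexity of $\Theta$, the process
$$
\exp\left(\int_0^s\Theta'(\bar\rho)\right)\big(\rho_s-\bar\rho(s)-\delta s\big)
$$
is a local supermartingale on $[0,t)$. It is bounded below and starts at zero. Fatou's lemma gives $\mathbb E\rho_t\le\bar\rho(t)+\delta t$.

Solving the equation for $\bar\rho$ gives $1+\bar\rho(t)^{-3}=(1+\rho_0^{-3})e^{t/D^2}$. Consequently,
$$
\big|\mathbb E\phi(X_t)-\mathbb E\phi(Y_t)\big|\le L\,\mathbb E\,q_t^{1/3}\le L\Big[\big(e^{t/D^2}-1\big)^{-1/3}+\delta t\Big].
$$
The left side does not depend on the coupling. Let $\zeta\to0$. ∎

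### B. Finite-Horizon Interpretation of the Dominant Eigenpair

Lemma 6 only controls functions whose variation is dominated by the curvature of $-\log g$. We have no lower bound on that curvature that is uniform over systems. We therefore join two initial functions by a path that supplies the required curvature itself.

**Theorem 3.** *Let $g_0,g_1\in\mathcal P\cap C^2(\Omega)$ be log-concave. Then, for all $t>0$,*
$$
d(S_tg_0,S_tg_1)\le2\,d(g_0,g_1)^{2/3}\big(e^{t/D^2}-1\big)^{-1/3}.
$$

*Proof.* We may assume that $\epsilon=d(g_0,g_1)$ is positive and finite. Rescale $g_1$ so that $f=\log(g_0/g_1)$ takes values in $[0,\epsilon]$. For $\theta\in[0,1]$, define
$$
\Gamma_\theta(r)=\theta r+\theta(1-\theta)\frac{r(r-\epsilon)}{\epsilon},\qquad g_\theta=g_0e^{-\Gamma_\theta(f)}\in\mathcal P.
$$
Let $w_\theta$ and $q_\theta$ be the functions $w$ and $q$ associated with $g_\theta$.

On $[0,\epsilon]$ we have $0\le\Gamma_\theta'\le1$ and $\Gamma_\theta''=2\theta(1-\theta)/\epsilon$. At time zero,
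$$
\nabla^2w_\theta=(1-\Gamma_\theta')\nabla^2w_0+\Gamma_\theta'\nabla^2w_1+\Gamma_\theta''\,\nabla f\nabla f^\top\succeq\Gamma_\theta''\,\nabla f\nabla f^\top.
$$
Thus $g_\theta$ is log-concave. Put $b=|f(x)-f(y)|/\epsilon\in[0,1]$. Integrating along the segment from $x$ to $y$ and using Jensen's inequality gives
$$
q_\theta(0,x,y)\ge2\theta(1-\theta)\,\epsilon\,b^2.
$$

Next, let
$$
\phi_\theta=\partial_\theta\Gamma_\theta(f)=f+(1-2\theta)\frac{f(f-\epsilon)}{\epsilon}.
$$
We have $|f(x)+f(y)-\epsilon|\le\epsilon(1-b)$, and $b^{1/3}(2-b)$ is largest at $b=1/2$. For $0<\theta<1$, it follows that
$$
|\phi_\theta(x)-\phi_\theta(y)|\le\epsilon\,b(2-b)\le\tfrac32\,2^{-1/3}\epsilon\,b^{2/3}\le L_\theta\,q_\theta(0,x,y)^{1/3}, \tag{12}
$$
where $L_\theta=\tfrac32\,2^{-2/3}\epsilon^{2/3}\big(\theta(1-\theta)\big)^{-1/3}$.

For fixed $x$, the map $\theta\mapsto w_\theta(t,x)$ is Lipschitz, because $S_t$ is monotone and homogeneous. Let $X$ be optimal for $g_\theta$ from $x$. By Lemma 2,
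$$
w_{\theta'}(t,x)-w_\theta(t,x)\le\mathbb E\big[\Gamma_{\theta'}(f(X_t))-\Gamma_\theta(f(X_t))\big]
$$
for all $\theta'$, with equality at $\theta'=\theta$. Hence $\partial_\theta w_\theta(t,x)=\mathbb E\phi_\theta(X_t)$ for almost every $\theta$.

Apply this identity at $x$ and at $y$, use Lemma 6 with (12), and integrate in $\theta$. The result is
$$
\big|(w_1-w_0)(t,x)-(w_1-w_0)(t,y)\big|\le\big(e^{t/D^2}-1\big)^{-1/3}\int_0^1L_\theta\,d\theta.
$$
The beta integral $\int_0^1(\theta(1-\theta))^{-1/3}d\theta$ is less than $2.06$, and $\tfrac32\,2^{-2/3}<0.95$. Their product is less than $2$. ∎

We can now prove the main estimate. Define
$$
\mathcal E(t):=
\begin{cases}
\dfrac{\pi^2D^2}{4t},&0<t<D^2,\\[2mm]
\min\left\{\dfrac{\pi^2D^2}{4t},\;5e^{-t/(3D^2)}\right\},&t\ge D^2.
\end{cases}
$$

**Theorem 4 (Finite-Horizon Accuracy).** *Let $g=1_\Omega$, or let $g\in\mathcal P$ be log-concave. There is a constant $c_g>0$ such that, for all $t>0$,*
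$$
d(S_tg,\psi)\le\mathcal E(t),\qquad \sup_{x\in\Omega}\left|\log\frac{S_tg(x)}{c_g\,\psi(x)e^{-\gamma^\star t}}\right|\le\mathcal E(t). \tag{13}
$$
*For an arbitrary $g\in\mathcal P$, the same holds with $\pi^2D^2/(4t)$ in place of $\mathcal E(t)$.*

*Proof.* For $g\in\mathcal P$, Theorem 1 gives $d(S_tg,\psi)\le\pi^2/(4r)$, where $r=t/D^2$. Suppose that $g$ is also log-concave.

For $1\le r\le7$, this bound already suffices. Indeed, $\pi^2e^{r/3}/(4r)$ is log-convex in $r$ and is less than $4$ at both endpoints.

For $r\ge7$, apply Theorem 3 to $S_{2D^2}g$ and $\psi$, whose distance is at most $\pi^2/8$. This gives
$$
d(S_tg,\psi)\le2\left(\frac{\pi^2}{8}\right)^{2/3}\frac{e^{2/3}}{(1-e^{-5})^{1/3}}\,e^{-r/3}<5e^{-r/3}.
$$

Let $\underline c(t)$ and $\overline c(t)$ be the infimum and supremum of $e^{\gamma^\star t}S_tg/\psi$. Since $S_s$ is monotone and $S_s\psi=e^{-\gamma^\star s}\psi$, the function $\underline c$ is nondecreasing and $\overline c$ is nonincreasing. Also, $\log(\overline c/\underline c)=d(S_tg,\psi)\to0$. Their common limit $c_g$ lies between them at every time, which proves the second bound.

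Finally, the concave functions $g_k=\min\{1,k\operatorname{dist}(\cdot,\partial\Omega)\}$ increase to $1_\Omega$, and $S_tg_k\uparrow S_t1_\Omega$. The constants $c_{g_k}$ increase, and they are bounded because $S_tg_k\le1$. Both bounds pass to the limit. ∎

Taking $g=1_\Omega$ proves (1). In particular, for all $x,y\in\Omega$,
$$
e^{-\mathcal E(t)}\frac{\psi(x)}{\psi(y)}\le\frac{Z^\star(t,x)}{Z^\star(t,y)}\le e^{\mathcal E(t)}\frac{\psi(x)}{\psi(y)}.
$$
Thus $\psi$ ranks two states correctly at horizon $t$ whenever their values differ by a factor greater than $e^{\mathcal E(t)}$. This holds arbitrarily close to the boundary, including its corners.

### C. Spectral Analysis of the Optimal Closed Loop

Theorem 4 concerns the nonlinear operator $S_t$. We now return to the linear operator studied in [1].

**Theorem 5 (Spectral Gap).** *Let $\mu$ be any optimal backup policy, and let $t>0$. Then $T_t^\mu\psi=e^{-\gamma^\star t}\psi$. Every other point $\lambda$ of the spectrum of $T_t^\mu$ on $C_0(\Omega)$ satisfies*
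$$
|\lambda|\le\exp\left[-\left(\gamma^\star+\frac1{3D^2}\right)t\right].
$$

*Proof.* Take $g=\psi$. Then $\nabla w$ and $q$ do not depend on time, and we write $w=-\log\psi$.

*Step 1: The optimal process is the conditioned closed loop.* By (9), along the closed loop, $e^{\gamma^\star s}\psi(X_s)/\psi(x)$ is the stochastic exponential of $-\int\nabla w\cdot dW$. Apply Girsanov's theorem up to the exit time from a compact subset of $\Omega$, and let the subset increase to $\Omega$. The optimal process $X$ associated with $\mu$ never leaves $\Omega$, so for every bounded Borel $\phi$,
$$
\mathbb E\phi(X_t)=\frac{e^{\gamma^\star t}}{\psi(x)}\,T_t^\mu(\psi\phi)(x). \tag{14}
$$
The choice $\phi=1$ gives $T_t^\mu\psi=e^{-\gamma^\star t}\psi$. The killed closed loop has the same null sets as killed Brownian motion, so (14) also shows that $X_t$ has full support in $\Omega$.

*Step 2: The map $\nabla w$ is injective.* Suppose that $q(x,y)=0$. For this step only, choose the minimizer in (7) as a Borel function of $\nabla w$. Drive the optimal processes from $x$ and $y$ by the same noise. By (10), $q_s$ is a nonnegative local supermartingale starting at zero, so it stays at zero.

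For a differentiable convex function, a vanishing pairing implies equal gradients. The two processes therefore use the same $u$ and $v$, and $Y_t=X_t+e^{At}(y-x)$. Full support gives $\overline\Omega+e^{At}(y-x)\subset\overline\Omega$. Since $\Omega$ is bounded, $x=y$.

*Step 3: A dense class of test functions.* Consider $\phi=\eta(\nabla w)$ with $\eta\in C_c^\infty(\mathbb R^n)$. Convexity gives $w(x)\le\min w+D|\nabla w(x)|$, so $\phi$ is supported in a compact set $K\subset\Omega$.

Let $x\in K$ and $y\in\Omega$ be distinct, and put $b=\nabla w(x)-\nabla w(y)$. The convex function $\tilde w(x')=w(x')-\nabla w(y)\cdot x'$ is smallest at $y$. There are constants $r_0,C>0$, depending only on $K$ and $w$, such that for $0\le r\le r_0$,
$$
q(x,y)\ge\tilde w(x)-\tilde w(y)\ge\tilde w(x)-\tilde w\big(x-rb/|b|\big)\ge r|b|-Cr^2.
$$
Taking $r$ to be a small multiple of $\min\{1,|b|\}$ gives $q(x,y)\ge C^{-1}\min\{1,|b|\}^2$, with a larger $C$. Since $\eta$ is bounded and Lipschitz, $\phi$ satisfies the hypothesis of Lemma 6 for some $L$.

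These functions $\phi$ form an algebra that vanishes nowhere and, by Step 2, separates points. By the Stone–Weierstrass theorem they are dense in $C_0(\Omega)$. The products $\psi\phi$ are then dense as well.

*Step 4: The spectrum.* Let $T_s^0$ be the semigroup of killed Brownian motion. For $s>0$, it maps bounded Borel functions compactly into $C_0(\Omega)$. Girsanov's theorem gives $\|T_s^\mu-T_s^0\|=O(\sqrt s)$. Hence $T_t^\mu$ is the norm limit of $T_s^0T_{t-s}^\mu$ as $s\to0$, and it is a compact operator on $C_0(\Omega)$.

Any spectral value $\lambda\notin\{0,e^{-\gamma^\star t}\}$ thus has a nonzero dual eigenfunctional $\varphi$, and necessarily $\varphi(\psi)=0$. Choose $\phi$ as in Step 3 with $\varphi(\psi\phi)\ne0$. By (14) and Lemma 6, there are numbers $c_k$ with
$$
\big\|e^{\gamma^\star kt}\,T_{kt}^\mu(\psi\phi)-c_k\psi\big\|\le L\big(e^{kt/D^2}-1\big)^{-1/3}.
$$
Applying $\varphi$ gives $|\lambda|^ke^{\gamma^\star kt}=O(e^{-kt/(3D^2)})$. Take $k$th roots and let $k\to\infty$. ∎

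With $B=0$, Theorem 5 is a statement about the operator $-\frac12\Delta-Ax\cdot\nabla$ on a bounded convex domain. For every real matrix $A$, each non-principal Dirichlet eigenvalue has real part at least $1/(3D^2)$ above the principal one.

## V. Consequences for Certificates and Power Iteration

### A. Tightness of the Eigenfunction SCBF

An SCBF normally gives only the lower bound (3). Theorem 4 supplies a matching upper bound that applies to all controllers, including those that use the history and know the horizon.

**Corollary 1.** *Let $\mu$ be an optimal backup policy. For $0<s\le t$ and $x\in\Omega$,*
$$
\psi(x)e^{-\gamma^\star t}\le Z^\mu(t,x)\le Z^\star(t,x)\le e^{\mathcal E(s)}\,\psi(x)e^{-\gamma^\star(t-s)}. \tag{15}
$$
*The constant in (1) satisfies $1\le c\le e^{\pi D\sqrt{\gamma^\star}}$. If $3\gamma^\star D^2\le1$ and $t_0:=3D^2\log\frac{5}{3\gamma^\star D^2}$, then*
$$
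Z^\star(t,x)\le\psi(x)\,e^{-\gamma^\star(t-t_0-3D^2)},\qquad t\ge t_0. \tag{16}
$$

*Proof.* The first inequality is (3). Let $g_k$ be as in the proof of Theorem 4. At a maximizer of $\psi$ we have $S_sg_k\le1=\psi$. By (13), $S_sg_k\le e^{\mathcal E(s)}\psi$ everywhere. Apply $S_{t-s}$ and let $k\to\infty$ to obtain (15).

Letting $t\to\infty$ in (15) gives $0\le\log c\le\gamma^\star s+\pi^2D^2/(4s)$. The minimum of the right side over $s$ is $\pi D\sqrt{\gamma^\star}$. For (16), take $s=t_0\ge D^2$, so that $\mathcal E(s)\le3\gamma^\star D^2$. ∎

By (3) and (15), no SCBF has a decay rate below $\gamma^\star$. Inequality (16) says more: the best controller gains at most $t_0+3D^2$ units of time over the stationary certificate.

### B. Power Iteration with Continuous Policy Updates

Fix a step $t>0$ and an initial guess $\psi_0\in\mathcal P$. Consider
$$
\psi_{k+1}=\frac{S_t\psi_k}{\|S_t\psi_k\|},\qquad\gamma_{k+1}=-\frac1t\log\|S_t\psi_k\|. \tag{17}
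$$
Each step solves (5), so the policy is updated continuously. The power-policy iteration of [1] instead holds the policy fixed within each step, and we do not analyze that version.

**Corollary 2.** *If $\psi_0$ is log-concave, then for all $k\ge1$,*
$$
\|\log(\psi_k/\psi)\|\le\mathcal E(kt),\qquad|\gamma_{k+1}-\gamma^\star|\le\mathcal E(kt)/t.
$$
*For arbitrary $\psi_0\in\mathcal P$, the same holds with $\pi^2D^2/(4kt)$ in place of $\mathcal E(kt)$.*

*Proof.* Both $\psi_k$ and $\psi$ have maximum one. Hence $\log(\psi_k/\psi)$ is nonnegative somewhere and nonpositive somewhere, and its norm is at most $d(\psi_k,\psi)$. Theorem 4 gives the first bound. Applying $S_t$ to it and taking norms gives the second. ∎

From a log-concave guess, a total integration time of $3D^2\log(5/\epsilon)$ therefore suffices for logarithmic error $\epsilon\le1$. This bounds the number of steps. The cost of solving (5) on a grid still grows exponentially with $n$.

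## VI. Examples and Discussions

### A. The Order of the Bounds

For Brownian motion on $(0,D)$ without input, the eigenvalues are $k^2\pi^2/(2D^2)$. The gap is $3\pi^2/(2D^2)$. Only odd $k$ contribute to $Z^\star$, so the error in (1) decays at the rate $4\pi^2/D^2$. The order $D^{-2}$ in Theorems 4 and 5 thus cannot be improved.

For Brownian motion in $(0,1)^n$, one has $c=(4/\pi)^n$ and $D\sqrt{\gamma^\star}=\pi n/\sqrt2$. The bound on $\log c$ in Corollary 1 therefore also has the right order.

These are worst-case statements. The full-rank double integrator of [1, Section VI-A] has $D^2=20$, so its optimal closed loop has a gap of at least $1/60$ for every input bound. The gap of a particular system may be much larger.

### B. Optimality and Linearity Are Needed

Consider $dX_t=u_t\,dt+dW_t$ on $\Omega=(-1,1)$ with $U=[-M,M]$, under the policy $\mu(x)=M\sin(2\pi x)$. The closed loop is self-adjoint with respect to the weight $e^{-(M/\pi)\cos(2\pi x)}$.

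Take a fixed smooth function supported in $(0,1)$ and equal to one on $[1/4,3/4]$, together with its mirror image. The weight is at most one where their derivatives are nonzero. It is at least $e^{M/(2\pi)}$ for $1/3\le|x|\le2/3$. By the min–max principle, the second eigenvalue is $O(e^{-M/(2\pi)})$.

The gap therefore tends to zero as $M\to\infty$, although $D=2$. Theorem 5 fails for general policies. Reading $\mu$ as an uncontrolled drift shows that it also fails for nonlinear dynamics.

### C. Small Noise

Let $\Sigma=\sqrt\varepsilon\,I$, so that $D^2=O(1/\varepsilon)$. Suppose that $(A,B)$ is stabilizable, $0\in\Omega$, and $0\in\operatorname{Int}U$.

Choose $K$ and $Q\succ0$ with $(A+BK)^\top Q+Q(A+BK)\preceq-3Q^2$. Choose $r>0$ so that $x\in\Omega$ and $Kx\in U$ whenever $x^\top Qx\le r$. On this ellipsoid, the function $\beta(x)=e^{(x^\top Qx-r)/\varepsilon}$ satisfies
$$
\frac\varepsilon2\Delta\beta+(A+BK)x\cdot\nabla\beta\le\beta\left(\operatorname{Tr}Q-\frac{|Qx|^2}{\varepsilon}\right)\le Ce^{-r/\varepsilon}.
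$$
Hence $1-Z^\star(t,0)\le(1+Ct)e^{-r/\varepsilon}$. Combining this with (15) at $s=D^2$ gives $\gamma^\star=O(e^{-r/\varepsilon})$. On the other hand, the noise forces an exit within unit time with probability at least $e^{-C'/\varepsilon}$, so $\gamma^\star\ge e^{-C'/\varepsilon}$.

For small $\varepsilon$, (16) therefore applies with $t_0=O(\varepsilon^{-2})$. The certificate becomes accurate after a time polynomial in $1/\varepsilon$, while the time scale of failure, $1/\gamma^\star$, is exponential in $1/\varepsilon$.

## VII. Conclusion

For linear systems with convex constraints and constant full-rank noise, the diameter of the safe set bounds the time after which the optimal eigenfunction describes the optimal safety probability. The same quantity bounds the spectral gap of the optimal closed loop from below. Together with the decay rate, it also bounds the conservatism of the eigenfunction SCBF.

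Three questions remain open. First, the best universal constant in Theorem 5 lies between $1/3$ and $3\pi^2/2$, and we do not know its value. Second, both trajectory arguments use noise along the segment joining two states, so rank-deficient noise requires a different idea. Finally, we do not know whether power-policy iteration with frozen policies admits a similar bound, since our proof of log-concavity does not apply to its iterates.
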